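\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cons}{\textnormal{\textsc{Consistent}}}

\title{The Price of Unfiltered Thinking:\\
Hardness for Two Thinkers and a Near-Optimal Algorithm for Linear Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

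\begin{document}
\maketitle

\begin{abstract}
Joshi, Magen, Srebro, Tsilivis and Vardi showed that chain-of-thought (CoT) supervision can lose its computational benefit when correct traces from a growing number $\kappa$ of thinkers are mixed without source labels. They conjectured that two thinkers suffice, and gave no algorithm for such mixtures of their autoregressive linear thresholds. We study how the cost of learning depends on $\kappa$.

For general base classes, two thinkers do suffice. From any one-way function we construct a class with a polynomial-time consistency oracle for which a uniform mixture of \emph{two} thinkers, each writing \emph{two} tokens, cannot be learned even weakly.

Linear thinkers with polynomially bounded weights, which cover the known lattice-based hard instances, behave very differently. Under any input distribution, we learn to generate a valid trace from an unfiltered uniform mixture in time $\exp(\kappa\cdot\polylog(\kappa d))\cdot\poly(T,1/\eps)$, where $d$ is the window size and $T$ is the trace length. The power of $\kappa$ is optimal if lattice problems are exponentially hard. Thus polylogarithmically many such thinkers can be learned in quasi-polynomial time without filtering. A second algorithm allows arbitrary input-dependent selection of sources, provided that one source contributes everywhere. Whether two linear thinkers can be learned in polynomial time remains open. We show that this problem contains that of learning an intersection of two halfspaces.
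\end{abstract}

\section{Introduction}

A reasoning trace turns one hard prediction problem into many easy ones. If all traces come from one next-token rule, and such rules can be fitted efficiently, then the final answer can be learned efficiently too \cite{malach,joshi25}. Real collections of traces have several authors, and often carry no record of who wrote what.

Joshi et al.\ \cite{source} showed that this matters. Under cryptographic assumptions, an unfiltered uniform mixture of $\kappa$ linear thinkers cannot be learned in polynomial time, although all of them reach the same answer and each is easy to learn alone. Their reduction uses one thinker for each hidden gate of a circuit, so $\kappa$ and the trace length grow together. They conjectured that $\kappa=2$ is enough. Their result leaves room for two very different possibilities. A second thinker might conceal an arbitrarily hard computation, or the damage might be limited by the number of thinkers.

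\begin{center}
\emph{How much computation can $\kappa$ unlabeled thinkers hide?}
\end{center}

\paragraph{In this work.}
We show that the first possibility holds for general base classes, and the second for linear thinkers with a margin. With only a consistency oracle to rely on, two thinkers can hide a pseudorandom function (Theorem~\ref{thm:hard}). For linear thinkers with polynomial weights, the cost of not filtering is exponential in $\kappa$, up to logarithmic factors in the exponent, and only polynomial in the trace length (Theorem~\ref{thm:main} and Corollary~\ref{cor:tight}). We also give an algorithm for mixtures that are both unfiltered and biased (Theorem~\ref{thm:bias}).

\subsection{Background: autoregressive thinkers and their mixtures}

We use the framework of \cite{joshi25,source}. A \emph{thinker} is a function $f:\{0,1\}^*\to\{0,1\}$. Its \emph{trace} on an input $x$ of length at most $d$ is the string $z=z_f(x)\in\{0,1\}^T$ defined by $z_t=f(xz_{<t})$. The last bit is its \emph{answer}. A family $(\cF_d)_d$ has a \emph{tractable $\Cons$ oracle} if a polynomial-time algorithm, given any strings labeled by one member of $\cF_d$, returns a member that agrees with all the labels.

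\begin{definition}[Unfiltered mixture]
An adversary fixes a distribution $\cD$, thinkers $f_1,\dots,f_\kappa$, and a distribution $\cP(\cdot\mid x)$ on $[\kappa]$ for each $x$. All thinkers give the same answer $h_*(x)$ almost surely. A sample is $(x,z_{f_j}(x))$, where $x\sim\cD$ and $j\sim\cP(\cdot\mid x)$. The index $j$ is hidden. The mixture is \emph{uniform} if $\cP(j\mid x)=1/\kappa$ always. A string is a \emph{valid trace} for $x$ if it equals $z_{f_j}(x)$ for some $j$.
\end{definition}

The goal is to predict $h_*$ under $\cD$, and producing a valid trace suffices. Throughout, $\kappa\ge2$.

\paragraph{Linear thinkers.}
An \emph{autoregressive linear threshold} outputs $1$ when the inner product of $w\in\R^d$ with the last $d$ bits, padded with zeros if necessary, is nonnegative. We write $\cF_{d,W}$ for those with $w\in\mathbb Z^d$ and $\|w\|_1\le W$. Our algorithms apply more generally.

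\begin{definition}[Margin]
Let $\phi$ be a known polynomial-time map from strings to rational vectors of norm at most $1$. A thinker $f$ has \emph{margin $\gamma$} if some $w$ with $\|w\|\le1$ satisfies $(2f(u)-1)\ip{w}{\phi(u)}\ge\gamma$ for every string $u$.
\end{definition}

Members of $\cF_{d,W}$ have margin $1/((2W+1)(d+1))$. To see this, let $\phi$ be the window followed by a $1$, divided by $d+1$, and use the weight vector $(2w,1)/(2W+1)$.

\section{Learning without filtering: results}

\subsection{Hardness of learning from two thinkers}

A central question of \cite{source} is when the $\Cons$ oracle alone is enough for learning from several sources. For unfiltered mixtures, it fails at the first opportunity.

\begin{theorem}\label{thm:hard}
If one-way functions exist, there is a family $(\cF_d)_d$ of polynomial-time thinkers, with $\log|\cF_d|\le\poly(d)$ and a tractable $\Cons$ oracle, that no polynomial-time algorithm weakly learns from an unfiltered uniform mixture with $\kappa=2$ and $T=2$. This remains true if the learner chooses the inputs and receives both traces as an unordered pair.
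\end{theorem}

Neither parameter can be lowered: when $\kappa=1$ or $T=1$, the oracle fits the data and Occam's razor applies. The theorem establishes the two-source conjecture for general base classes. Its class is built for the purpose, and the next result shows that linear thinkers with bounded weights cannot hide nearly as much.

\subsection{A near-optimal algorithm for an unfiltered uniform mixture}

\begin{theorem}\label{thm:main}
Suppose that $f_1,\dots,f_\kappa$ have margin $\gamma$, and that $\cP(j\mid x)=\rho_j\ge\alpha$ for unknown weights $\rho_j$. Given $\kappa,\gamma,\alpha,\eps,\delta$ and unfiltered samples, an algorithm running in time
\[
\exp\!\Big(O\big(\kappa\,\log^2(1/\alpha)\,\log^2(2/\gamma)\big)\Big)\cdot\poly\big(d,T,1/\eps,\log(1/\delta)\big)
\]
returns, with probability at least $1-\delta$, a map $\widehat z$ such that
\[
\Pr_{x\sim\cD}\big[\widehat z(x)\text{ is a valid trace for }x\big]\ge1-\eps .
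\]
In particular, the last bit of $\widehat z$ predicts $h_*$ with error at most $\eps$.
\end{theorem}

There is no assumption on $\cD$ or on how the thinkers differ. They may part ways at any position, and that position may depend on $x$.

\begin{corollary}\label{cor:tight}
Unfiltered uniform mixtures of $\kappa$ thinkers from $\cF_{d,W}$ are learnable in time
\[
\exp\!\big(O(\kappa\log^2\kappa\,\log^2(2dW))\big)\cdot\poly\big(T,1/\eps,\log(1/\delta)\big).
\]
Under the lattice assumption of \cite{source}, for every $c>0$, they are not even weakly learnable in time $\exp(\kappa^{1-c}\,\polylog(\kappa dW))\cdot\poly(T)$.
\end{corollary}

The upper bound is the case $\alpha=1/\kappa$ of the theorem. The lower bound follows by tracking parameters in the reduction of \cite{source}; see Proposition~\ref{prop:lower}.

For constant $\kappa$ and $W=\poly(d)$, the running time is $d^{O(\log d)}\poly(T,1/\eps)$. Under the lattice assumption, learning the same class from answers alone takes time $2^{d^{\Omega(1)}}$. So most of the benefit of CoT survives the mixing.

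\subsection{An algorithm under contribution biases}

When the source may depend on the input, two linear thinkers can make the answer hard to learn, even with source labels \cite{source}. With source labels, one can still learn a list of $\kappa$ strings containing the observed trace. We obtain such a list without source labels, and give a simple condition under which the answer is learnable as well.

\begin{theorem}\label{thm:bias}
Suppose that $f_1,\dots,f_\kappa$ have margin $\gamma$. The following hold for some $M=\exp(O(\kappa^2\log\kappa\,\log^2(2/\gamma)))$.
\begin{enumerate}
\item An online algorithm, using time $\poly(M,d,T)$ per round, receives $x$, outputs at most $\kappa$ strings, and is then shown a valid trace. For every sequence of inputs and valid traces, its list misses the shown trace at most $M$ times.
\item If some source has $\cP(j\mid x)\ge\alpha$ for all $x$, then $h_*$ is learnable from unfiltered samples in time $\poly(M,d,T,1/\alpha,1/\eps,1/\delta)$. The other sources may be selected arbitrarily.
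\end{enumerate}
\end{theorem}

The mistake bound does not depend on $T$. The condition in the second part cannot be dropped, by Proposition~\ref{prop:lower}.

\section{Discussion}

The two obstacles identified in \cite{source} have different strengths for linear thinkers with polynomial weights. Contribution bias can impose a cost of $2^{d^{\Omega(1)}}$ with two sources. Missing source labels cost at most a quasi-polynomial factor until the number of sources exceeds $\polylog(d)$. Theorem~\ref{thm:hard} shows that this robustness does not follow from the ability to fit homogeneous data.

\paragraph{Future directions.}
We do not settle the two-source conjecture for linear thresholds themselves. With polynomial weights, the remaining gap is between polynomial time and $d^{O(\log d)}$. With exponential weights, our algorithms give no useful bound. Improving either case would improve the known algorithms for intersections of two halfspaces (Proposition~\ref{prop:two}). We also do not know whether $\kappa^2$ is needed in Theorem~\ref{thm:bias}.

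\paragraph{Outline.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} lists the standard results we use. Section~\ref{sec:additional} gives limits on faster algorithms. The three theorems are proved in the appendices.

\section{Technical overview}\label{sec:overview}

\subsection{Theorem~\ref{thm:hard}: a coloring that gives away its key}

Let the answer be a pseudorandom function with key $s$. Before answering, one thinker writes a bit $u_s(x)$, and the other writes its complement. In the mixture this bit is a fair coin, so it is useless. We want homogeneous data to reveal $s$.

The difficulty is that the $\Cons$ oracle must succeed on \emph{every} sample, including one on which $u_s$ is constant. We therefore construct a two-coloring $u_s$ of an exponentially large domain such that any sufficiently large polynomial-size \emph{monochromatic} set yields a short list containing $s$.

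We hash inputs into a high-dimensional cube and color them by a halfspace whose normal is an encoding of $s$. A set on one side of the halfspace has either a noticeable mean or a small second moment in the normal direction. On the other hand, no large set of hash values deviates from the uniform distribution in many directions. Its first two moments therefore supply a vector correlated with the codeword, and list decoding recovers the key.

\subsection{Theorem~\ref{thm:main}: follow the minority}

Call a thinker \emph{alive} at a prefix if its trace begins with that prefix. At a \emph{fork}, the alive thinkers disagree on the next token. The alive set is determined by the thinkers' decisions at the forks, since nobody leaves at the other positions.

A trace can contain $\kappa-1$ forks. But we need only one valid trace, so we always take the \emph{less} popular branch. In a uniform mixture this path has $O(\log\kappa)$ forks. Along it, the next-token probability depends on only $O(\kappa\log\kappa)$ halfspaces, whatever the value of $T$. Rational approximation represents the comparison of this probability with any constant by a polynomial of degree $\widetilde O(\kappa)\log(2/\gamma)$. A predictor that is calibrated against all such polynomials must then be accurate.

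This argument alone does not survive $T$ steps. When a fork is missed, later probabilities are no longer determined by the recorded forks. A direct error bound would multiply the error by a large factor at every step.

We avoid this by treating the two kinds of error separately. A position goes unrecorded only if its predicted probability is extremely close to $0$ or $1$. Calibration then bounds the probability of a missed fork \emph{regardless of earlier errors}. Also, a missed fork only makes the true alive set smaller than the recorded one, so it cannot destroy unanimity. This bounds all other errors in terms of missed forks alone, and there is no recursion.

\subsection{Theorem~\ref{thm:bias}: prune a beam}

Among $\kappa+1$ distinct prefixes of equal length, at least one belongs to no thinker. The decisions of the $\kappa$ thinkers at the $\kappa$ branching points identify such a prefix. We turn this into polynomial scores that sum to zero and are positive on all valid prefixes. Dropping the lowest-scoring prefix is therefore safe. If the observed prefix is dropped during training, we obtain a perceptron update, whichever source wrote it.

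\section{Related work}\label{sec:related}

\paragraph{Learning with CoT.}
The benefit of homogeneous traces was studied in \cite{malach,joshi25}. Magen, Joshi and Vardi \cite{neuron} showed that a single autoregressive threshold efficiently simulates arbitrary circuits. Our models of heterogeneous supervision, and the reductions behind Proposition~\ref{prop:lower}, come from \cite{source}. Its general efficient learners require source labels or homogeneous batches. For unfiltered data it gives a sample-complexity bound and an algorithm for the special case of parities.

\paragraph{Halfspaces and their mixtures.}
Lemma~\ref{lem:poly} is a form of the rational approximation method of Newman \cite{newman} and Beigel, Reingold and Spielman \cite{brs}. The method was applied to learning functions of halfspaces with small weights in \cite{kos}, and with a margin in \cite{ks}. For arbitrary weights, Alman, Patel and Servedio \cite{aps} learn functions of constantly many halfspaces in time $2^{\widetilde O(\sqrt d)}$, and Lu \cite{lu} obtains $2^{O(\sqrt d)}$ for an intersection of two. These algorithms use noiseless labels. Mixtures of linear classifiers have been studied for a single prediction with Gaussian inputs \cite{cdv,dks}.

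\paragraph{Other tools.}
Lemma~\ref{lem:cal} is the multicalibration procedure of \cite{hkrr}. Its use as a boosting method for regression follows \cite{kalai,ghkrs}. Taking the smaller branch is the familiar halving argument. The update rule for Theorem~\ref{thm:bias} is the early update of Collins and Roark \cite{cr}. Making a pseudorandom function learnable by leaking an encoding of its key goes back at least to Decatur, Goldreich and Ron \cite{dgr}. Our construction must leak the key from every large sample, while leaking nothing from the mixture.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean unless marked otherwise. Running time includes the time to evaluate the learned predictor. Weak learning means achieving error at most $1/2-1/\poly(d)$ with probability at least $1/\poly(d)$. The \emph{lattice assumption} of \cite{source} states that, for every polynomial approximation factor, at least one of $\mathsf{GapSVP}$ and $\mathsf{SIVP}$ in dimension $n$ has no $2^{o(n)}$-time quantum algorithm.

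\begin{fact}[\cite{ggm,hill}]\label{fact:prf}
If one-way functions exist, there is a polynomial-time family $R_s:\{0,1\}^n\to\{0,1\}$, $s\in\{0,1\}^n$, such that no polynomial-time oracle algorithm distinguishes $R_s$, for uniform $s$, from a uniformly random function with non-negligible advantage.
\end{fact}

\begin{fact}[List decoding \cite{gs}]\label{fact:code}
For every $n$ and $\lambda>0$ there is an injective code $C:\{0,1\}^n\to\{\pm1\}^N$ with $N=\poly(n,1/\lambda)$. In time $\poly(n,1/\lambda)$ one can encode, and one can list all $s$ for which $C(s)$ agrees with a given word in at least a $1/2+\lambda$ fraction of positions.
\end{fact}

\begin{fact}[{Hypercontractivity \cite[Chapter 9]{odonnell}}]\label{fact:hyper}
If $g$ has degree at most two on the uniform cube, then $\E|g|^p\le(p-1)^p(\E g^2)^{p/2}$ for $p\ge2$.
\end{fact}

\begin{fact}[Perceptron \cite{novikoff}]\label{fact:perc}
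Start with $\theta=0$ and repeatedly add vectors $\Psi$ such that $\|\Psi\|\le1$ and $\ip{\theta}{\Psi}\le0$. If a fixed $\theta^*$ satisfies $\ip{\theta^*}{\Psi}\ge\mu>0$ for all of them, there are at most $\|\theta^*\|^2/\mu^2$ additions.
\end{fact}

\section{Additional results}\label{sec:additional}

\begin{proposition}[Implicit in \cite{source}]\label{prop:lower}
Under the lattice assumption, there are parameters $d,W,T=\poly(n)$ for which $\cF_{d,W}$ cannot be weakly learned in time $2^{o(n)}$ from an unfiltered uniform mixture of $\kappa=\Theta(n\log n)$ thinkers. The same holds for two thinkers with input-dependent selection and known sources.
\end{proposition}

\begin{proof}
We use the following results of \cite[Appendices C, D, E and H]{source}. Regev's decryption functions with security parameter $n$ are not weakly learnable in time $2^{o(n)}$. Over $\poly(n)$ efficiently computable Boolean features, each is an OR of $k=\Theta(n\log n)$ threshold gates, at most one of which fires. Each is also an AND of $k$ threshold gates. After scaling, all gate weights are integers of magnitude $\poly(n)$.

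Their simulation converts these circuits into linear thinkers with $d=\poly(n)$ and $T=2k+1$. The uniform mixture of the $k$ cyclic shifts of the OR circuit can be sampled efficiently from labeled examples. So can the source-labeled mixture that uses the OR circuit on negative inputs and the AND circuit on positive ones.

It remains to bound $W$. The nonzero entries of the simulating vector are circuit weights, circuit biases, and copies of $-(1+\text{total absolute edge weight})$. Hence $W=\poly(n)$.
\end{proof}

For these parameters, $\kappa^{1-c}\polylog(\kappa dW)=o(n)$. This proves the lower bound in Corollary~\ref{cor:tight}.

\begin{proposition}\label{prop:two}
Learning an intersection of two halfspaces of integer weight $W$ on $\{0,1\}^n$ reduces to learning from an unfiltered uniform mixture of two thinkers in $\cF_{2n+3,O(W)}$ with $T=2$.
\end{proposition}

\begin{proof}
Let the halfspaces be $p_1\ge0$ and $p_2\ge0$, where the $p_i$ are affine forms with integer coefficients of total absolute value at most $W$. Encode $x$ as $x_1\,0\,x_2\,0\cdots x_n\,0\,1\,0$. Counting from the end, the data and the constant occupy even positions at the first step, and odd positions other than $1$ at the second. Position $1$ then holds $z_1$. So one weight vector can implement any affine threshold of $x$, followed by any affine threshold of $(x,z_1)$.

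The first thinker thresholds $p_1$ and then $p_2-(W+1)(1-z_1)$. The second thresholds $-p_1-1$ and then $p_2-(W+1)z_1$. Both answer with the intersection, and their first tokens are opposite. A mixed trace is thus a fair coin followed by the label.
\end{proof}

For $W=\poly(n)$, the best bound we know for this intersection problem is $n^{O(\log n)}$ \cite{kos}. Corollary~\ref{cor:tight} attains the same bound for any constant number of thinkers and any polynomial trace length.

\appendix

\section{Proof of hardness for two thinkers}

Let $n$ be the security parameter and put $K=100n$. Take the code $C$ of Fact~\ref{fact:code} with $\lambda=1/(16K^4)$. Let $N$ be its length, and put $m=N^2$. Note that $K$ was fixed before $N$.

\subsection{The coloring}

Take an efficient $m$-wise independent family $a_\sigma:\{0,1\}^n\to\{\pm1\}^N$ with seeds $\sigma$ of length $\poly(n)$. Polynomials of degree less than $m$ over a large enough binary field give one. Define
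\[
\mu_s(x)=\ip{a_\sigma(x)}{C(s)}/\sqrt N,
\qquad u_s(x)=\ind[\mu_s(x)\ge0].
\]
For a set $X$ of $m$ distinct inputs, let
\[
\bar a_X=\frac1m\sum_{x\in X}a_\sigma(x),
\qquad
B_X=\frac1m\sum_{x\in X}a_\sigma(x)a_\sigma(x)^\top-I.
\]
Call $\sigma$ \emph{good} if $|\mu_s(x)|\le K$ for all $s,x$, and $\|\bar a_X\|\le K$ and $\|B_X\|_F\le K$ for all such $X$.

\begin{lemma}\label{lem:seed}
A uniform seed is good with probability at least $1-2^{-n}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the first condition fails with probability at most $2^{2n+1}e^{-K^2/2}\le2^{-n-1}$.

Let $\chi(a)$ list the monomials $a_i$ and $a_ia_j$ for $i<j$. It has at most $m$ coordinates. For a unit vector $v$, the polynomial $g=\ip{v}{\chi}$ satisfies $\E g^2=1$. Fact~\ref{fact:hyper} gives
\[
\E e^{|g|/(2e)}\le1+\sum_{p\ge1}\frac{p^p}{(2e)^p\,p!}\le2 .
\]
For fixed $X$ and $v$, independence and Markov's inequality show that the average of $g(a_\sigma(x))$ over $X$ exceeds $K/4$ with probability at most $(2e^{-K/(8e)})^m$.

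Take a union bound over the at most $2^{nm}$ sets $X$, and over a $1/2$-net of the unit sphere with at most $5^m$ points. The failure probability is at most $(10\cdot2^ne^{-K/(8e)})^m\le2^{-n-1}$. Outside this event, the average of $\chi(a_\sigma(x))$ over every $X$ has norm at most $K/2$. Since $B_X$ is symmetric with zero diagonal, both required bounds follow.
\end{proof}

\begin{lemma}[Decoding from a monochromatic set]\label{lem:decode}
Given a good seed $\sigma$ and a set $X$ of $m$ distinct inputs, one can compute in time $\poly(n)$ a list containing every $s$ for which $u_s$ is constant on $X$.
\end{lemma}

\begin{proof}
Fix such an $s$. Put $c=C(s)/\sqrt N$ and $\zeta=1/(2K^2)$. We first show that $\bar a_X$, or some row of $B_X$, is a nonzero vector $y$ with $|\ip yc|\ge\zeta\|y\|$.

Suppose the average of $\mu_s^2$ over $X$ is at least $1/2$. The numbers $\mu_s(x)$ are all nonnegative or all negative, and have magnitude at most $K$. Hence $|\ip{\bar a_X}{c}|\ge1/(2K)\ge\zeta\|\bar a_X\|$.

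Otherwise $c^\top B_Xc<-1/2$, so $\|B_Xc\|^2>1/4\ge\|B_X\|_F^2/(4K^2)$. Some row $y$ then has $|\ip yc|>\|y\|/(2K)\ge\zeta\|y\|$.

For the analysis, scale $y$ so that $\|y\|^2=N$ and $\ip{y}{C(s)}\ge\zeta N$. Clip its entries to $[-1/\zeta,1/\zeta]$. Because $(|y_i|-1/\zeta)_+\le\zeta y_i^2/4$, the clipped vector has inner product at least $\zeta N/2$ with $C(s)$. The clipped vector equals $\int_0^{1/\zeta}y^{(b)}\,db$, where $y^{(b)}_i=\sign(y_i)\ind[|y_i|>b]$. Thus $\ip{y^{(b)}}{C(s)}\ge\zeta^2N/2$ for some $b$.

Replace the zeros of $y^{(b)}$ either all by $1$ or all by $-1$. One of these choices does not reduce the inner product. The resulting word agrees with $C(s)$ in at least a $1/2+\zeta^2/4=1/2+\lambda$ fraction of positions.

The algorithm tries all $N+1$ vectors with both signs, their at most $N+1$ distinct threshold patterns, and both fillings. It list-decodes each resulting word.
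\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Inputs have the form $\sigma x$ and length $d=|\sigma|+n=\poly(n)$. For sizes $d$ not of this form, let $\cF_d$ contain only the zero function. For each good seed $\sigma$, key $s$ and bit $b$, define a \emph{keyed thinker} by
\[
f_{\sigma,s,b}(\sigma x)=b\oplus u_s(x),
\qquad
f_{\sigma,s,b}(\sigma xz)=R_s(x)\cdot\ind[z=b\oplus u_s(x)]
\quad(z\in\{0,1\}),
\]
where $R_s$ comes from Fact~\ref{fact:prf}. It outputs $0$ on every other string. The class $\cF_d$ consists of the keyed thinkers, together with the indicators of all sets of fewer than $3m$ strings of length $d$ or $d+1$. Every member has a description of length $\poly(d)$ and can be evaluated in polynomial time.

\paragraph{The consistency oracle.}
If the sample contains fewer than $3m$ distinct positive strings, return their indicator. Otherwise the target is some $f_{\sigma,s,b}$, and every positive string begins with $\sigma$. Split the positive strings into three groups: those of length $d$, those of length $d+1$ ending in $0$, and those of length $d+1$ ending in $1$.

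Within each group, the inputs $x$ are distinct and $u_s(x)$ is constant. Some group has at least $m$ members, so Lemma~\ref{lem:decode} gives a list containing $s$. Test $f_{\sigma,s',b'}$ on the sample for every listed key $s'$ and both bits $b'$, and return one that is consistent.

\paragraph{Hardness.}
Let the input be $\sigma x$ with $x$ uniform, and use the thinkers $f_{\sigma,s,0}$ and $f_{\sigma,s,1}$. Both answer $R_s(x)$. Their traces form the unordered pair
\[
\{(0,R_s(x)),\ (1,R_s(x))\}.
\]
On length-$d$ inputs with a different seed, both traces are $00$. Hence all the supervision allowed in the theorem can be simulated using only $\sigma$ and oracle access to $R_s$.

Given a weak learner, a distinguisher picks $\sigma$ uniformly and runs this simulation with its own oracle. It then tests the hypothesis on polynomially many fresh random inputs, and accepts if it observes at least half the promised advantage. With oracle $R_s$, it accepts with non-negligible probability, by Lemma~\ref{lem:seed} and Hoeffding's inequality. With a random function, the test labels are fresh fair coins except with negligible probability, so it accepts with negligible probability. This contradicts Fact~\ref{fact:prf}.\qed

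\section{Two tools for the algorithms}

Fix vectors $w_1,\dots,w_\kappa$ witnessing margin $\gamma$. Call a vector $a$ \emph{admissible} if $\|a\|\le1$ and $|\ip{w_j}{a}|\ge\gamma$ for all $j$. Every $\pm\phi(u)$ is admissible. For a tuple $U=(a_1,\dots,a_k)$ of admissible vectors, let $\mathsf s(U)\in\{\pm1\}^{\kappa\times k}$ be the matrix of signs of $\ip{w_j}{a_i}$.

\begin{lemma}[Polynomial features]\label{lem:poly}
Let $k\ge1$, $r=\kappa k$ and $0<\eta\le1/2$. There are an integer $D=O(r\log(r/\eta)\log(2/\gamma))$ and a feature map $\Phi$ with $\|\Phi\|\le1$, neither depending on the $w_j$, with the following properties. Write $\Gamma=(\gamma/6)^D$.
\begin{enumerate}
\item The inner product $\ip{\Phi(U)}{\Phi(U')}$ is computable in time polynomial in $D$ and the size of $U,U'$.
\item There are a function $P(U)\ge\Gamma$ and a linear map $G\mapsto\theta_G$ such that every $G:\{\pm1\}^{\kappa\times k}\to[-1,1]$ satisfies $\|\theta_G\|\le1$ and
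\[
\big|\ip{\theta_G}{\Phi(U)}-G(\mathsf s(U))P(U)\big|\le\eta P(U)
\]
for all admissible tuples $U$.
\item For the constant function $G=1$, we have $\Gamma\le\ip{\theta_1}{\Phi(U)}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2(1/\gamma)\rceil+1$, and let $p$ be the least even integer with $3^{-p}\le\eta/(2r)$. Put $D=rpL$ and
\[
Q(y)=\prod_{l=0}^{L-1}(y+2^{-l})^p .
\]
For $y\in[\gamma,1]$, every ratio $|2^{-l}-y|/(2^{-l}+y)$ is at most $1$. Some $l<L$ has $y\le2^{-l}<2y$, and its ratio is at most $1/3$. Therefore
\begin{equation}\label{eq:newman}
Q(y)\ge\gamma^{pL},\qquad 0\le Q(-y)\le3^{-p}Q(y).
\end{equation}
For each sign matrix $S$, define
\[
P_S(U)=2^{-r}3^{-D}\prod_{j,i}Q\big(S_{ji}\ip{w_j}{a_i}\big)\ge0,
\]
and let $P(U)=P_{\mathsf s(U)}(U)$. By \eqref{eq:newman}, $P(U)\ge\Gamma$ and
\[
\sum_{S\ne\mathsf s(U)}P_S(U)\le\big((1+3^{-p})^r-1\big)P(U)\le\eta P(U).
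\]

Now put $\psi(a)=(a,1)/2$ and $\Phi(U)=\bigotimes_{i=1}^k\psi(a_i)^{\otimes\kappa pL}$. This has norm at most $1$. Its inner products equal $\prod_i\big((\ip{a_i}{a_i'}+1)/4\big)^{\kappa pL}$, which proves the first property.

Each of the $D$ linear factors of $P_S$ is the inner product of some $\psi(a_i)$ with a vector $2(\pm w_j,2^{-l})$ of norm at most $3$. So $P_S=\ip{\vartheta_S}{\Phi}$ for a vector with $\|\vartheta_S\|\le2^{-r}$. The other two properties follow by setting $\theta_G=\sum_SG(S)\vartheta_S$.
\end{proof}

Our algorithms store vectors in feature space as linear combinations of sample features, so they need only inner products.

\begin{lemma}[Calibration]\label{lem:cal}
Let $(U,A,Y)$ have any distribution with $A,Y\in\{0,1\}$ and $\|\Phi(U)\|\le1$. Using $\poly(1/\xi,\log(1/\delta))$ samples, inner products and arithmetic operations, one can find a function $g$ with finitely many values in $[0,1]$ such that, with probability at least $1-\delta$,
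\begin{equation}\label{eq:cal}
\sum_c\|M_c\|\le\xi,
\qquad\text{where }\ M_c=\E\big[A\,\ind[g(U)=c]\,(Y-c)\,\Phi(U)\big].
\end{equation}
\end{lemma}

\begin{proof}
Keep the values of $g$ on the grid of spacing $1/J$, where $J=\lceil64/\xi^2\rceil$. Start with $g=0$. In each round, compute empirical averages $\widehat M_c$ from $n$ fresh samples.

We have $\E\sum_c\|\widehat M_c-M_c\|^2\le1/n$. So $\sum_c\|\widehat M_c-M_c\|$ has expectation at most $\sqrt{(J+1)/n}$. One sample changes this sum by at most $2/n$. By McDiarmid's inequality, $n=\poly(1/\xi,\log(1/\delta))$ makes the sum at most $\xi/8$ in each of the first $J$ rounds, with probability at least $1-\delta$. Assume this event.

If $\sum_c\|\widehat M_c\|\le\xi/2$, stop, since \eqref{eq:cal} holds. Otherwise let $e_c=\widehat M_c/\|\widehat M_c\|$, taking $e_c=0$ if $\widehat M_c=0$, and set $h(U)=\ip{e_{g(U)}}{\Phi(U)}$. Then $|h|\le1$ and
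\[
\E[A(Y-g)h]=\sum_c\ip{e_c}{M_c}\ge\xi/4 .
\]
Replacing $g$ by $g+\xi h/4$ lowers $\E[A(Y-g)^2]$ by at least $\xi^2/16$. Clipping to $[0,1]$ cannot raise this quantity, and rounding to the grid raises it by at most $2/J\le\xi^2/32$. It lies in $[0,1]$, so there are at most $32/\xi^2$ updates. These bounds leave room to compute the norms only to within one percent, so rational arithmetic suffices.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Replace $\phi$ by $(\phi,0)$, each $w_j$ by $(w_j,1)/2$, and $\gamma$ by $\gamma/2$. The vector $o=(0,\dots,0,1)$ is now admissible, with $\ip{w_j}{o}>0$ for every $j$. We use it for padding. Since $\kappa\ge2$, we have $\alpha\le1/\kappa\le1/2$.

Let $k=\lceil\log_{3/2}(1/\alpha)\rceil$. Apply Lemma~\ref{lem:poly} to tuples of length $k+1$, with $\eta=1/2$, to obtain $\Phi$ and $\Gamma$. Set
\[
\tau=\frac{\eps\alpha^3\Gamma^2}{26T^2},\qquad \xi=\tau^2 .
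\]

\subsection{The algorithm}

The hypothesis consists of functions $g_1,\dots,g_T$.

\paragraph{Generation.}
On input $x$, maintain a prefix $v$ and a set $F$ of recorded positions, both initially empty. At step $t$, form the tuple $U_t(x)$ as follows. List the vectors $(2v_i-1)\phi(xv_{<i})$ for $i\in F$, pad to length $k$ with copies of $o$, and append $\phi(xv_{<t})$. Let $c=g_t(U_t(x))$.
\begin{itemize}
\item If $c\le\tau$, set $v_t=0$. If $c\ge1-\tau$, set $v_t=1$.
\item Otherwise \emph{flag} the step and take the predicted minority token: $v_t=1$ if $c\le1/2$, and $v_t=0$ if $c>1/2$. If $|F|<k$, add $t$ to $F$. If $|F|=k$, abort and output $0^T$.
\end{itemize}
If there is no abort, output $v$. Call $x$ \emph{active} at step $t$ if no earlier step aborted.

\paragraph{Training.}
Having fixed $g_1,\dots,g_{t-1}$, convert each fresh sample $(x,z)$ into
\[
U=U_t(x),\qquad A=\ind[x\text{ is active and }z_{<t}=v_{<t}],\qquad Y=z_t .
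\]
For inactive $x$, take $U=(o,\dots,o)$. Obtain $g_t$ from Lemma~\ref{lem:cal}, with accuracy $\xi$ and failure probability $\delta/T$.

Since $\log(1/\Gamma)=O(\kappa\log^2(1/\alpha)\log^2(2/\gamma))$, the running time is as claimed. From now on, assume that \eqref{eq:cal} holds at every step, and regard the $g_t$ as fixed.

\subsection{Analysis}

For an active input $x$, define the true and the recorded alive sets:
\[
S_t=\{j:f_j(xv_{<i})=v_i\text{ for all }i<t\},
\qquad
\widehat S_t=\{j:f_j(xv_{<i})=v_i\text{ for all }i\in F\}.
\]
Here $F$ is the recorded set at the start of step $t$. Always $S_t\subseteq\widehat S_t$.

Let $\pi$ and $\widehat\pi$ be the $\rho$-weighted fractions of $S_t$ and $\widehat S_t$ that output $1$ on $xv_{<t}$. The fraction of an empty set is $0$. Because the source is independent of $x$,
\begin{equation}\label{eq:cond}
\E[A\mid x]=\rho(S_t),\qquad \E[AY\mid x]=\rho(S_t)\,\pi .
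\end{equation}
Moreover, $\widehat\pi$ is a fixed function of the sign matrix $\mathsf s(U_t(x))$. The first $k$ columns determine $\widehat S_t$, and the last column gives the next tokens.

Write $\nu(c)=\min\{c,1-c\}$. We define two kinds of error for an active input.
\begin{itemize}
\item Step $t$ is a \emph{miss} if it is not flagged and some thinker in $S_t$ outputs $1-v_t$.
\item Step $t$ is a \emph{bad flag} if it is flagged, $S_t=\widehat S_t\ne\emptyset$, and $|\pi-c|\ge\nu(c)/3$, where $c=g_t(U_t(x))$.
\end{itemize}
If $x$ is active at step $t$ and had no earlier miss, then $S_t=\widehat S_t$. Indeed, a recorded step imposes the same condition on both sets, and an unflagged step that is not a miss changes neither.

\begin{lemma}\label{lem:miss}
Each step is a miss with probability at most $2\tau/(\alpha\Gamma)$.
\end{lemma}

\begin{proof}
Write $g=g_t(U)$, and use $\Gamma\le\ip{\theta_1}{\Phi}\le1$. For $c\le\tau$,
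\[
\|M_c\|\ge\ip{\theta_1}{M_c}\ge\Gamma\Pr[A=1,\ g=c,\ Y=1]-\tau\Pr[g=c].
\]
For $c\ge1-\tau$, the vector $-\theta_1$ gives the same bound with $Y=0$. Summing over these values of $c$,
\[
\Pr[A=1,\ t\text{ is not flagged},\ Y\ne v_t]\le(\xi+\tau)/\Gamma\le2\tau/\Gamma .
\]
Given an input with a miss at step $t$, this event has probability at least $\alpha$.
\end{proof}

Let $\beta=2T\tau/(\alpha\Gamma)$. It bounds the probability that any miss occurs. Hence it also bounds the probability of the event $E_t$ that $x$ is active and $S_t\ne\widehat S_t$.

\begin{lemma}\label{lem:flag}
Each step is a bad flag with probability at most $12\beta/(\alpha^2\Gamma)$.
\end{lemma}

\begin{proof}
Fix a value $c\in(\tau,1-\tau)$. Let $G$ be $1$ on sign matrices with $\widehat\pi>c$, and $-1$ on the others. Put $q=\ip{\theta_G}{\Phi(U)}$. By Lemma~\ref{lem:poly}, $q$ has the sign of $G(\mathsf s(U))$ and $\Gamma/2\le|q|\le1$. By \eqref{eq:cond},
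\begin{equation}\label{eq:test}
\|M_c\|\ge\ip{\theta_G}{M_c}
=\E_x\big[\ind[x\text{ active},\ g=c]\ \rho(S_t)\,(\pi-c)\,q\big].
\end{equation}
Inputs with $S_t=\emptyset$ contribute zero. If $S_t=\widehat S_t$, then $\pi=\widehat\pi$ and the integrand is nonnegative. At a bad flag, it is at least $\alpha\Gamma\nu(c)/6$.

We claim that on $E_t$ the integrand is at least $-\nu(c)/\alpha$. We may assume $S_t\ne\emptyset$. There are three cases.
\begin{itemize}
\item If $\nu(c)\ge\alpha$, the claim holds because the integrand is at least $-1$.
\item Suppose $c<\alpha$. If $\pi=0$, the integrand has magnitude at most $c=\nu(c)$. Otherwise some thinker in $S_t\subseteq\widehat S_t$ outputs $1$. Then $\pi,\widehat\pi\ge\alpha>c$, and the integrand is positive.
\item Suppose $c>1-\alpha$. If $\pi=1$, the magnitude is at most $1-c=\nu(c)$. Otherwise some thinker in $S_t$ outputs $0$. Then $\pi,\widehat\pi\le1-\alpha<c$, and the integrand is again positive.
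\end{itemize}
Divide \eqref{eq:test} by $\nu(c)>\tau$, sum over the flagged values $c$, and apply \eqref{eq:cal}. This gives
\[
\frac{\alpha\Gamma}{6}\Pr[t\text{ is a bad flag}]
\le\frac{\xi}{\tau}+\frac{\Pr[E_t]}{\alpha}
\le\tau+\frac\beta\alpha\le\frac{2\beta}{\alpha}.\qedhere
\]
\end{proof}

By Lemmas~\ref{lem:miss} and~\ref{lem:flag}, the probability that $x$ has any error is at most
\[
\beta+\frac{12T\beta}{\alpha^2\Gamma}\le\frac{26T^2\tau}{\alpha^3\Gamma^2}=\eps .
\]
Consider an input with no error. Initially $S_1=[\kappa]$. An unflagged step preserves the alive set. At a flagged step, the fraction of alive weight that takes the chosen token lies strictly between $2\nu(c)/3$ and $4\nu(c)/3$. It is therefore positive and less than $2/3$.

By induction the alive set stays nonempty, so its weight stays at least $\alpha$. A $(k+1)$st flag would leave weight less than $(2/3)^{k+1}<\alpha$, which is impossible. Hence the run does not abort, and some thinker agrees with all $T$ generated tokens. The output is a valid trace.\qed

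\section{Proof of Theorem~\ref{thm:bias}}

\subsection{Learning a list}

\paragraph{Scores for pruning.}
Put $m=\kappa+1$. Consider an input $x$ and distinct strings $y_1<\dots<y_m$ of equal length, in lexicographic order. Call a string $p$ a \emph{branching point} if both $p0$ and $p1$ are prefixes of listed strings. There are exactly $\kappa$ branching points. They are the internal nodes of an ordered binary tree with leaves $y_1,\dots,y_m$. Let $\omega$ be the shape of this tree, for which there are at most $4^\kappa$ possibilities. Let $U$ list the vectors $\phi(xp)$ in preorder.

Let thinker $j$ walk down the tree, taking branch $f_j(xp)$ at each branching point $p$. If $y_\ell$ is a prefix of its trace, the walk ends at $y_\ell$. Let $n_\ell$ be the number of walks ending at $y_\ell$. This is determined by $\omega$ and $\mathsf s(U)$, so we may define functions of the sign matrix by
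\[
G_{\omega,\ell}=\frac{n_\ell}{\kappa}-\frac1m .
\]
They take values in $[-1,1]$ and sum to zero over $\ell$. If $y_\ell$ is a prefix of a valid trace, then $G_{\omega,\ell}\ge1/(\kappa m)$.

Apply Lemma~\ref{lem:poly} with $k=\kappa$ and $\eta=1/(2\kappa m)$. Using standard basis vectors $e_\omega$ and $e_\ell$, set
\[
\Psi_\ell=e_\omega\otimes\Big(e_\ell-\frac1m\sum_{i=1}^me_i\Big)\otimes\Phi(U),
\qquad
\theta^*=\sum_{\omega,\ell}e_\omega\otimes e_\ell\otimes\theta_{G_{\omega,\ell}} .
\]
Then $\|\Psi_\ell\|\le1$, $\sum_\ell\Psi_\ell=0$ and $\|\theta^*\|^2\le4^\kappa m$. By linearity, $\sum_\ell\theta_{G_{\omega,\ell}}=0$. So whenever $y_\ell$ is a prefix of a valid trace,
\begin{equation}\label{eq:valid}
\ip{\theta^*}{\Psi_\ell}=\ip{\theta_{G_{\omega,\ell}}}{\Phi(U)}\ge(2\eta-\eta)P(U)\ge\eta\Gamma .
\end{equation}

\paragraph{The online algorithm.}
Maintain a vector $\theta$, initially zero. On input $x$, start with the list containing the empty string. For $T$ steps, extend every listed string by both bits and then prune. To prune, while the list has more than $\kappa$ members, take its first $m$ members and delete one that minimizes $\ip{\theta}{\Psi_\ell}$. Break ties in a fixed way.

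If the shown trace is missing from the final list, one of its prefixes was deleted. Add the corresponding $\Psi_\ell$ to $\theta$. The scores sum to zero, so $\ip{\theta}{\Psi_\ell}\le0$ before the update. By \eqref{eq:valid} and Fact~\ref{fact:perc}, the number of mistakes is at most
\[
\frac{4^\kappa m}{\eta^2\Gamma^2}=\exp\!\big(O(\kappa^2\log\kappa\,\log^2(2/\gamma))\big).
\]
Each round involves at most $\kappa T$ deletions. This proves the first part.

\subsection{Learning the answer}

We use the standard conversion of an online learner that makes at most $M$ mistakes and changes its hypothesis only after a mistake. Run it on independent samples until some hypothesis survives $\lceil\eps^{-1}\ln((M+1)/\delta)\rceil$ consecutive samples. By a union bound over its at most $M+1$ hypotheses, the survivor has error at most $\eps$ with probability at least $1-\delta$.

Say that source $1$ satisfies $\cP(1\mid x)\ge\alpha$ everywhere. Apply the conversion to the list learner, with failure probability $\delta/3$ and an error $\eps_1$ chosen below. Let $H$ be the set of inputs whose learned list contains $z_{f_1}(x)$. Then $\cD(H)\ge1-\eps_1/\alpha$.

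The final list has $\min\{\kappa,2^T\}$ strings. Let $\omega'$ record the shape of its tree and the last bit of each leaf, so that $\omega'$ takes at most $8^\kappa$ values. Let $U'$ list the features at its branching points. For $x\in H$, the walk of thinker $1$ ends at its own trace. Thus $2h_*(x)-1$ is, almost surely on $H$, a $\pm1$-valued function of $\omega'$ and $\mathsf s(U')$.

Apply Lemma~\ref{lem:poly} to these tuples with $\eta=1/2$, obtaining $\Phi'$ and $\Gamma'\ge\Gamma$. On $H$, the answer is a halfspace in the features $e_{\omega'}\otimes\Phi'(U')$, with margin at least $8^{-\kappa/2}\Gamma/2$. Its labels are the last bits of the observed traces.

By Fact~\ref{fact:perc} and the conversion above, the perceptron learns the answer under $\cD$ conditioned on $H$, to error $\eps/2$ and with failure probability $\delta/3$. It uses at most $n_2=\poly(M,1/\eps,\log(1/\delta))$ samples, a number that does not depend on $\eps_1$.

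Choose $\eps_1=\alpha\min\{\eps/2,\delta/(3n_2)\}$, and run this second stage on $n_2$ fresh samples. They all lie in $H$ except with probability $\delta/3$. Altogether, with probability at least $1-\delta$, the resulting predictor has error at most $\eps/2+\eps_1/\alpha\le\eps$. The running time is $\poly(M,d,T,1/\alpha,1/\eps,1/\delta)$.\qed

\end{document}
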